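\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red, urlcolor=magenta]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
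\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Cov}{\mathcal N}
\newcommand{\Err}{\mathsf E}
\newcommand{\Mm}{\mathsf M}
\newcommand{\kk}{\mathsf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pair}[2]{\langle #1,#2\rangle}

\title[A max-flow min-cut law for empirical GW functionals]{A Max-Flow Min-Cut Law for the Empirical Convergence of Multi-Marginal Gromov--Wasserstein Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\begin{abstract}
Probability measures on Euclidean balls of different dimensions are placed at the vertices of a
connected graph, and one joint coupling is chosen to minimize the total
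$(p,q)$-Gromov--Wasserstein distortion along the edges. For all real $p\ge2$ and $q\ge1$, in
particular for all even orders, we determine the worst-case error of the plug-in estimator of the
optimal value. With $n$ samples from each marginal it is of order
\[
    n^{-2/\max\{d^\ast,4\}},
\]
up to a logarithmic factor when $d^\ast=4$. Here $d^\ast$ is the largest flow between two vertices
when every vertex has capacity equal to its dimension. No estimator improves on this by more than a
logarithmic factor. For two marginals $d^\ast$ is the smaller dimension, and for the complete graph,
which describes barycenters, it is the second largest dimension. In general the joint problem can
suffer from the curse of dimensionality although every edge has the parametric rate. We also find
the rate for classical multi-marginal optimal transport on balls with any quadratic cost in which
each marginal interacts with another one. There the capacity of a cut is replaced by the rank of the
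corresponding block of the Hessian.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Gromov--Wasserstein distance with several marginals}

The Gromov--Wasserstein (GW) distance of M\'emoli \cite{Memoli}, see also \cite{Sturm}, measures how
well two distributions can be matched without distorting distances. For $\mu$ on $\R^{d_x}$ and $\nu$
on $\R^{d_y}$, it is given by
\[
D_{p,q}(\mu,\nu)^p
=\inf_{\pi\in\Pi(\mu,\nu)}\iint\bigl|\|x-x'\|^q-\|y-y'\|^q\bigr|^p\,d\pi(x,y)\,d\pi(x',y').
\]
If three or more distributions are matched in pairs, the matchings need not be consistent around
cycles. The multi-marginal GW problem of Beier, Beinert, and Steidl \cite{BBS} asks for a single
joint coupling instead. We consider the following version. Let $G=(V,E)$ be a finite simple graph
with edge weights $w_{uv}>0$. Each vertex $v$ carries a probability measure $\mu_v$ on the closed
unit ball $\cX_v\subset\R^{d_v}$, where $d_v\ge1$. Put
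\begin{equation}\label{eq:DG}
\cD_G(\bm\mu)
:=\inf_{\pi\in\Pi(\bm\mu)}\iint\sum_{uv\in E}w_{uv}
\bigl|\|x_u-x_u'\|^q-\|x_v-x_v'\|^q\bigr|^p\,d\pi(x)\,d\pi(x'),
\end{equation}
where $\Pi(\bm\mu)$ is the set of joint laws with marginals $\bm\mu=(\mu_v)_{v\in V}$. A single edge
gives $D_{p,q}^p$. The complete graph with $(p,q)=(2,1)$ gives the value of the GW barycenter problem
\cite{PCS,BBS}. We ask how accurately $\cD_G(\bm\mu)$ can be recovered from samples of the marginals.

For a single edge the answer is known. The plug-in error is of order
$n^{-2/((d_x\wedge d_y)\vee4)}$, up to a logarithm when $d_x\wedge d_y=4$. This was shown for
$(p,q)=(2,2)$ by Zhang, Goldfeld, Mroueh, and Sriperumbudur \cite{ZGMS}, and Kato and Wang \cite{KW}
added a minimax lower bound. Paliy \cite{Paliy} proved the upper bound for all even $p$ and $q$.
Leung, Okada, and Wong treated $(2,1)$ in \cite{LOW1}. In \cite{LOW2} they obtained upper and lower
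bounds for the plug-in estimator for all $p>0$ and $q\ge1$, with the rate above when $p\ge2$. Each of
these results is an instance of the lower complexity adaptation principle of Hundrieser, Staudt, and
Munk \cite{HSM}: the dual potential on the larger space is a $c$-transform of the potential on the
smaller one, so only the smaller dimension matters.

Our starting point is the argument of \cite{Paliy}, and our question is what replaces
$d_x\wedge d_y$ on a graph. A $c$-transform removes one potential, which suggests the second largest
of the $d_v$. The form of \eqref{eq:DG} suggests the worst edge, $\max_{uv\in E}d_u\wedge d_v$. We show
that both guesses are wrong in general, and that the right quantity is a maximum flow. To our
knowledge the corresponding statement is also new for classical multi-marginal transport, where graph
structure has mainly been studied for its effect on computation \cite{HSZKC,AB}.

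\subsection{Notation}

For $S\subset V$ let $d(S):=\sum_{v\in S}d_v$, $\cX_S:=\prod_{v\in S}\cX_v$, and
$x_S:=(x_v)_{v\in S}$. We abbreviate $\cX:=\cX_V$. A function is \emph{separable} if it has the form
$\sum_vh_v(x_v)$. Matrices on $\R^{d(V)}$ are divided into blocks indexed by $V$, and $A_{S,S'}$ is
the submatrix with block rows in $S$ and block columns in $S'$. The Borel probability measures on $U$
form the set $\cP(U)$. We write $\Pair{\sigma}{h}$ for $\int h\,d\sigma$, $W_2$ for the quadratic
Wasserstein distance, and $\Cov(\eps,\cF)$ for covering numbers in the supremum norm. Constants,
including those hidden in $\lesssim$, never depend on the sample sizes or the unknown marginals.

For distinct $a,b\in V$, let $\fl(a,b)$ be the largest number of simple paths from $a$ to $b$, with
repetitions allowed, such that each vertex $v$, including $a$ and $b$, lies on at most $d_v$ of them.
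By the max-flow min-cut theorem with vertex capacities,
\begin{equation}\label{eq:menger}
\fl(a,b)=\min\{d(S): S\subset V\text{ meets every path from $a$ to $b$}\},
\end{equation}
where $S$ may contain $a$ or $b$. For a symmetric matrix $A$ on $\R^{d(V)}$ define
\[
\rk_A(a,b):=\min\{\rank A_{W,V\setminus W}: W\subset V,\ a\in W,\ b\notin W\}.
\]
This number does not depend on the diagonal blocks of $A$.

We observe independent i.i.d.\ samples of sizes $\bm n=(n_v)$ from the marginals, with $n_v\ge1$. Their
empirical measures are $\widehat{\bm\mu}=(\widehat\mu_v)$. The worst-case plug-in error and the
minimax risk of a functional $\cD$ are
\[
\Err_{\bm n}(\cD):=\sup_{\bm\mu}\E\bigl|\cD(\widehat{\bm\mu})-\cD(\bm\mu)\bigr|,
\qquad
\Mm_{\bm n}(\cD):=\inf_{\widehat D}\sup_{\bm\mu}\E\bigl|\widehat D-\cD(\bm\mu)\bigr|.
\]
The suprema run over all $\mu_v\in\cP(\cX_v)$, and the infimum runs over all estimators. Finally,
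\[
\rho_n(d):=n^{-2/(d\vee4)}(\log(en))^{\mathbf 1_{\{d=4\}}}.
\]

\subsection{Main Results}

Each marginal contributes to the error through its \emph{flow dimension}
\[
d_a^\ast:=\max_{b\ne a}\fl(a,b).
\]

\begin{theorem}\label{thm:main}
Let $G$ be connected with at least two vertices, and let $p\ge2$ and $q\ge1$ be real. For all sample
sizes,
\begin{equation}\label{eq:main-plugin}
\sum_{a\in V}n_a^{-2/(d_a^\ast\vee4)}
\ \lesssim\ \Err_{\bm n}(\cD_G)\ \lesssim\
\sum_{a\in V}\rho_{n_a}(d_a^\ast),
\end{equation}
and
\begin{equation}\label{eq:main-minimax}
\Mm_{\bm n}(\cD_G)\ \gtrsim\ \sum_{a\in V}\Bigl(n_a^{-1/2}+\bigl(n_a\log(en_a)\bigr)^{-2/d_a^\ast}\Bigr).
\end{equation}
The constants depend only on $p$, $q$, the weighted graph, and the dimensions.
\end{theorem}

For equal sample sizes the rate is thus set by $d^\ast:=\max_ad_a^\ast$. No genericity is assumed of
the weights.

\begin{remark}
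On a tree, $d^\ast=\max_{uv\in E}d_u\wedge d_v$. On a complete graph, $d^\ast$ is the second largest
dimension, counted with multiplicity. Now let $d>m\ge5$, and join each of two vertices of dimension
$d$ to the same $m$ vertices of dimension one. The GW cost of every single edge can be estimated at
the rate $n^{-1/2}$, and the second largest dimension gives the bound $n^{-2/d}$. The true rate is
$n^{-2/m}$, because the $m$ one-dimensional links act together as one link of dimension $m$.
\end{remark}

The same law has an algebraic form for classical multi-marginal transport,
\[
\OT_c(\bm\mu):=\inf_{\pi\in\Pi(\bm\mu)}\int c\,d\pi .
\]

\begin{theorem}\label{thm:ot}
Let $|V|\ge2$, and let $c$ be $C^2$ on a neighborhood of $\cX$. Put
\[
r_a^\ast:=\max_{z\in\operatorname{int}\cX}\ \max_{b\ne a}\ \rk_{\nabla^2c(z)}(a,b),
\]
and assume that $r_a^\ast\ge1$ for every $a\in V$.
\begin{itemize}[leftmargin=2em]
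\item[a.] The lower bounds in \eqref{eq:main-plugin} and \eqref{eq:main-minimax} hold for $\OT_c$,
with $r_a^\ast$ in place of $d_a^\ast$.
\item[b.] If $c$ is a polynomial of degree two, then also
$\Err_{\bm n}(\OT_c)\lesssim\sum_{a\in V}\rho_{n_a}(r_a^\ast)$.
\end{itemize}
The constants depend only on $c$ and the dimensions.
\end{theorem}

The assumption $r_a^\ast\ge1$ says only that some mixed derivative $\nabla_{x_a}\nabla_{x_b}c$ with
$b\ne a$ is not identically zero on $\cX$. Quadratic costs include those of Wasserstein barycenters
\cite{GS} and of generalized barycenters of measures on different subspaces \cite{DGS}.

The upper bound in Theorem~\ref{thm:main} is a special case of the next result, which allows general
kernels, interactions of more than two vertices, and vertices with no prescribed marginal. Call $K$
\emph{admissible for $G$} if
\[
K(x,x')=\sum_{e\in\cE}K_e(x_e,x_e'),
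\]
where $\cE$ is a family of cliques of $G$, and each $K_e$ is symmetric, Lipschitz on
$\cX_e\times\cX_e$, and semiconcave in $x_e$ uniformly in $x_e'$. Let $T\subset V$. For
$\bm\mu=(\mu_v)_{v\in T}$, let $\Pi(\bm\mu)$ consist of the $\pi\in\cP(\cX)$ with these marginals, and
put
\[
\cD_{K,T}(\bm\mu):=\inf_{\pi\in\Pi(\bm\mu)}\iint K\,d\pi\,d\pi .
\]
The choice $K(x,x')=\frac12(c(x)+c(x'))$ gives $\OT_c$.

\begin{theorem}\label{thm:general}
If $K$ is admissible for $G$ and $|T|\ge2$, then
\[
\Err_{\bm n}(\cD_{K,T})\ \lesssim\ \sum_{a\in T}\rho_{n_a}\Bigl(\max_{b\in T\setminus\{a\}}\fl(a,b)\Bigr),
\]
with a constant depending only on the $K_e$, the graph, and the dimensions.
\end{theorem}

\begin{corollary}[Barycenters]\label{cor:bary}
Let $|V|\ge2$, let $\tau_v>0$ sum to one, let $n_v=n$ for all $v$, and let $d_{(2)}$ be the second
largest of the $d_v$.
\begin{itemize}[leftmargin=2em]
\item[a.] Consider $\inf_{\mathbb Y}\sum_v\tau_vD_{2,1}(\mu_v,\mathbb Y)^2$, where $\mathbb Y$ ranges
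over all compact metric measure spaces. Its worst-case plug-in error lies between constant multiples
of $n^{-2/(d_{(2)}\vee4)}$ and $\rho_n(d_{(2)})$.
\item[b.] Let $p\ge2$ and $q\ge1$. Consider $\inf_\nu\sum_v\tau_vD_{p,q}(\mu_v,\nu)^p$, where $\nu$
ranges over the probability measures on the unit ball of $\R^{d_0}$. Its worst-case plug-in error is
$O(\rho_n(d_0\wedge d_{(2)}))$.
\end{itemize}
\end{corollary}

\begin{remark}
For a single edge, \eqref{eq:main-plugin} is contained in \cite[Theorem 1.1]{LOW2}. For $C^2$ costs
$c=\sum_{uv\in E}c_{uv}(x_u,x_v)$ on a connected graph, Theorem~\ref{thm:ot}(a) and
Lemma~\ref{lem:generic} show that the exponents in Theorem~\ref{thm:general} with $T=V$ are sharp as
soon as the mixed Hessians are generic at one interior point. We make no claim of sharpness when
$T\ne V$. We also leave open the logarithmic gaps, and the exponents $p<2$ or $q<1$.
\end{remark}

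\subsection{Proof Strategy}

Cuts give the upper bound, and flows give the lower bound.

\begin{enumerate}[label=(\roman*), leftmargin=2.5em]
\item \emph{Linearize.}
A minimax argument bounds the error by empirical processes indexed by the dual potentials of a fixed
family of ordinary transport problems.

\item \emph{Replace potentials by messages.}
The potential at $a$ is a $c$-transform of all the others. Everything behind a cut $S$ affects it
only through one function of $x_S$, as in message passing for graphical models. That function is a
difference of semiconcave functions of $d(S)$ variables.

\item \emph{Uncross the cuts.}
The minimum cuts between $a$ and the other vertices may overlap. An uncrossing argument of
Gomory--Hu type \cite{GH} makes the regions behind them disjoint. The potentials at $a$ then have
entropy of order $\eps^{-d_a^\ast/2}$, apart from a term that contributes only $n_a^{-1/2}$.

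\item \emph{Use the intermediate marginals as relays.}
Adding a separable function to a cost changes only the diagonal blocks of its Hessian. We choose these
blocks so that the minimizing $x_b$ depends on $x_a$ with rank at least $\rk_A(a,b)$. This is a version,
for symmetric relays, of the rank form of max-flow min-cut known from linear relay networks \cite{ADT}
and Gaussian graphical models \cite{STD}. Off-diagonal Hessian blocks were used by Pass \cite{Pass} to
bound the dimension of optimal multi-marginal plans.

\item \emph{Make the GW cost generic.}
The kernel in \eqref{eq:DG} is fixed, and unwanted edges cannot be switched off. We add atoms to the
marginals whose joint coupling is forced. Their masses move the Hessian of the linearized cost through
an open set, in which we find a Hessian with $\rk_A(a,b)=\fl(a,b)$. Heavy atoms also appear in the
two-marginal lower bound of \cite{LOW2}.

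\item \emph{Reduce to Wasserstein estimation.}
A fixed point argument produces marginals near which $\cD_G$, minus a linear term, is comparable to
$W_2^2$ in dimension $\fl(a,b)$. Quantization then gives the plug-in lower bound, and moment matching
gives the minimax lower bound.
\end{enumerate}

Section~\ref{sec:prelim} gathers the analytic and combinatorial tools. Section~\ref{sec:upper} proves
the upper bounds and Section~\ref{sec:lower} the lower bounds. The appendices contain a covering lemma,
two estimates for the GW kernel, and the moment matching construction.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Classical multi-marginal optimal transport}\label{sec:mot}

A function $f$ on a convex set is \emph{$L$-semiconcave} if $f-\frac L2\|\cdot\|^2$ is concave. A finite
valued infimum of $L$-Lipschitz, $L$-semiconcave functions has both of these properties.

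Let $c$ be continuous on $\cX$. A family $(\phi_v)_{v\in T}$ of bounded functions is \emph{feasible} if
$\sum_{v\in T}\phi_v(x_v)\le c(x)$ on $\cX$. It is \emph{$c$-conjugate} if, for every $a\in T$,
\begin{equation}\label{eq:conj}
\phi_a(x_a)=\inf_{x_{V\setminus\{a\}}}\Bigl\{c(x)-\sum_{b\in T\setminus\{a\}}\phi_b(x_b)\Bigr\}.
\end{equation}
To \emph{tighten} a feasible family at $a$ is to replace $\phi_a$ by the right side of \eqref{eq:conj}.
This does not decrease $\phi_a$, and it preserves feasibility. It also preserves \eqref{eq:conj} at any
other index where that identity already held: the right side there cannot increase, and by feasibility
it cannot fall below the left side. Tightening once at each index therefore gives a conjugate family.

Kellerer's duality theorem \cite{Kellerer} states that, for a continuous cost on a product of compact
metric spaces, the transport cost is the supremum of $\sum_v\Pair{\mu_v}{\phi_v}$ over continuous
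feasible families. We apply it to $\min_{x_{V\setminus T}}c$, select the minimizer measurably, and
tighten. This gives
\begin{equation}\label{eq:dual}
\OT_c(\bm\mu)=\sup\Bigl\{\sum_{v\in T}\Pair{\mu_v}{\phi_v}:\ (\phi_v)\text{ is $c$-conjugate}\Bigr\}.
\end{equation}
By \eqref{eq:conj}, conjugate potentials inherit the Lipschitz and semiconcavity constants of $c$.

\subsection{Semiconcavity and covering numbers}

The first two lemmas are the standard route from regularity of potentials to empirical rates; compare
\cite{MNW,HSM,Paliy}.

\begin{lemma}[{\cite{Bronshtein}, \cite[Corollary 2.7.10]{vdVW}}]\label{lem:bron}
Let $\cY$ be a compact convex set of dimension at most $d$ that contains $0$. The class $\cF$ of
$L$-Lipschitz, $L$-semiconcave functions on $\cY$ that vanish at $0$ satisfies
$\log\Cov(\eps,\cF)\le C\eps^{-d/2}$ for $0<\eps\le1$, where $C=C(\cY,L)$.
\end{lemma}

\begin{lemma}\label{lem:dudley}
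Let $\cF$ be a uniformly bounded class of continuous functions on $\cX_a$. Suppose that
$\log\Cov(\eps,\cF)\lesssim\eps^{-d/2}+\eps^{-\beta}$ for $0<\eps\le1$, where $0\le\beta<2$. Then
$\E\sup_{\phi\in\cF}|\Pair{\widehat\mu_a-\mu_a}{\phi}|\lesssim\rho_{n_a}(d)$.
\end{lemma}

\begin{proof}
Dudley's chaining inequality, truncated at scale $\delta\in(0,1]$, bounds the expectation by a constant
multiple of
\[
\delta+n_a^{-1/2}\Bigl(1+\int_\delta^1\bigl(\eps^{-d/4}+\eps^{-\beta/2}\bigr)\,d\eps\Bigr).
\]
Take $\delta=n_a^{-2/(d\vee4)}$.
\end{proof}

For even orders the linearized costs form a finite-dimensional family \cite{Paliy}. For other kernels
the following substitute is enough. It is proved in Appendix~\ref{app:covering}.

\begin{lemma}\label{lem:mixture}
Let $\cY\subset\R^N$ be compact and let $K$ be Lipschitz on $\cY\times\cY$. There is $\beta<2$ such that
the class $\mathcal C:=\{\int K(\cdot,y)\,d\gamma(y):\gamma\in\cP(\cY)\}$ satisfies
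$\log\Cov(\eps,\mathcal C)\lesssim\eps^{-\beta}$ for $0<\eps\le1$.
\end{lemma}

The kernel in \eqref{eq:DG} is $\kk(x-x')$, where
\begin{equation}\label{eq:k}
\kk(s):=\sum_{uv\in E}w_{uv}\bigl|\|s_u\|^q-\|s_v\|^q\bigr|^p .
\end{equation}

\begin{lemma}\label{lem:admissible}
If $p\ge2$ and $q\ge1$, then $\kk(x-x')$ is admissible for $G$, with $\cE=E$.
\end{lemma}

The proof is in Appendix~\ref{app:kernel}.

\subsection{Cuts and ranks}

A function $\kappa$ on the subsets of a finite set $\Omega$ is \emph{symmetric} if
$\kappa(B)=\kappa(\Omega\setminus B)$. It is \emph{submodular} if
$\kappa(B\cap B')+\kappa(B\cup B')\le\kappa(B)+\kappa(B')$.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $\kappa$ be symmetric and submodular, and suppose that $\kappa(B_j')\le D$ for $j=1,\dots,m$. Then
there are pairwise disjoint sets $B_j\subset B_j'$ with $\kappa(B_j)\le D$ and
$\bigcup_jB_j=\bigcup_jB_j'$.
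\end{lemma}

\begin{proof}
Among the families with all these properties except disjointness, take one that minimizes
$\sum_j|B_j|$. Submodularity for $B_i$ and $\Omega\setminus B_j$, together with symmetry, gives
\[
\kappa(B_i\setminus B_j)+\kappa(B_j\setminus B_i)\le\kappa(B_i)+\kappa(B_j)\le2D .
\]
So for $i\ne j$ we may replace $B_i$ by $B_i\setminus B_j$, or else $B_j$ by $B_j\setminus B_i$.
Minimality forces $B_i\cap B_j=\emptyset$.
\end{proof}

Let $\cA_G$ be the vector space of symmetric matrices on $\R^{d(V)}$ whose block $A_{u,v}$ is zero
unless $uv\in E$.

\begin{lemma}\label{lem:generic}
We have $\rk_A(a,b)\le\fl(a,b)$ for all $A\in\cA_G$, with equality on a dense open subset of $\cA_G$.
\end{lemma}

\begin{proof}
Let $S$ attain the minimum in \eqref{eq:menger}. Take $W=\{a\}$ if $a\in S$, and $W=V\setminus\{b\}$ if
$a\notin S$ and $b\in S$. Otherwise take for $W$ the component of $a$ in $G-S$. In each case
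$\rank A_{W,V\setminus W}\le d(S)$.

For the converse, take $\fl(a,b)$ paths as in the definition. At each vertex $v$, assign distinct
coordinates of $\R^{d_v}$ to the paths through $v$. Let $A^0\in\cA_G$ have entry $1$ between two
coordinates assigned to the same path at consecutive vertices, and $0$ elsewhere. If $a\in W$ and
$b\notin W$, then $A^0_{W,V\setminus W}$ is, apart from zero rows and columns, a direct sum with one
nonzero summand for each path. Its rank is therefore at least $\fl(a,b)$. Thus, for each of the finitely
many $W$, some minor of order $\fl(a,b)$ is a nonzero polynomial on $\cA_G$.
\end{proof}

The next lemma rests on a classical formula for the largest rank of a matrix under rank-one
perturbations; see \cite{AC,Lovasz}. We include the short proof of the inequality that we need.

\begin{lemma}[Symmetric relays]\label{lem:relay}
Let $A$ be symmetric, let $a\ne b$, and put $V':=V\setminus\{a\}$. There is a symmetric block diagonal
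matrix $\Lambda$ on $\R^{d(V')}$ such that $H:=A_{V',V'}+\Lambda\succeq I$ and the block row $L_b$ of
\[
L:=-H^{-1}A_{V',a}
\]
has rank at least $\rk_A(a,b)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} For any matrix $N_0$ and vectors $\xi_i,\zeta_i$ of the appropriate sizes, we claim
\begin{equation}\label{eq:border}
\max_{t\in\R^m}\rank\Bigl(N_0+\sum_{i=1}^mt_i\xi_i\zeta_i^\top\Bigr)
\ge\min_{J\subset\{1,\dots,m\}}\rank
\begin{pmatrix}N_0&(\xi_i)_{i\in J}\\ (\zeta_i^\top)_{i\notin J}&0\end{pmatrix}.
\end{equation}
Let $m=1$. If the right side equals $\rank N_0$, take $t_1=0$. Otherwise $\xi_1$ is outside the column
space of $N_0$ and $\zeta_1$ is outside its row space. Then
$\ker(N_0+\xi_1\zeta_1^\top)=\ker N_0\cap\zeta_1^\perp$ is a proper subspace of $\ker N_0$, which proves
the claim. For larger $m$, apply this case to $t_m$ with $t_1,\dots,t_{m-1}$ fixed. The two bordered
matrices that result attain their largest ranks on a common dense open set of $(t_1,\dots,t_{m-1})$.
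The induction hypothesis for each of them gives \eqref{eq:border}.

\textbf{Step 2.} Put $S:=V\setminus\{a,b\}$. For $v\in S$ choose $2d_v-1$ vectors
$\xi_{v,i}\in\R^{d_v}$, any $d_v$ of which form a basis, and let
$\Lambda_v:=\sum_it_{v,i}\xi_{v,i}\xi_{v,i}^\top$. Consider
\[
N(t):=\begin{pmatrix}A_{b,a}&A_{b,S}\\ A_{S,a}&A_{S,S}+\operatorname{diag}(\Lambda_v)_{v\in S}\end{pmatrix}.
\]
Fix $J$ in \eqref{eq:border}. Let $S_1$ be the set of $v\in S$ with at least $d_v$ indices in $J$. Each
$v\in S_2:=S\setminus S_1$ has at least $d_v$ indices outside $J$. Keep $d_v$ border columns for each
$v\in S_1$ and $d_v$ border rows for each $v\in S_2$, and delete the rest of the border. The kept columns
eliminate the block rows in $S_1$, and the kept rows eliminate the block columns in $S_2$. Hence the
bordered matrix has rank at least
\[
d(S_1)+d(S_2)+\rank A_{\{b\}\cup S_2,\{a\}\cup S_1}\ \ge\ d(S)+\rk_A(a,b).
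\]
It follows that $\rank N(t)\ge d(S)+\rk_A(a,b)$ on a dense open set of $t$.

\textbf{Step 3.} Choose $t$ in this set with all entries large, and let $\Lambda_b$ be a large multiple
of the identity. Then $H\succeq I$. Since $N(t)(x_a,x_S)=H\bigl((0,x_S)-Lx_a\bigr)$, the kernels of
$N(t)$ and $L_b$ have the same dimension. Therefore $\rank L_b=\rank N(t)-d(S)$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Reduction to a fixed cost family}

Let $K$ be admissible. Write $\cQ(\pi,\pi'):=\iint K\,d\pi\,d\pi'$ and $\cQ(\pi):=\cQ(\pi,\pi)$, also
for signed measures. For $\gamma\in\cP(\cX)$ put
\[
c_{\gamma,e}(x_e):=\int K_e(x_e,x_e')\,d\gamma(x'),
\qquad
c_\gamma(x):=\sum_{e\in\cE}c_{\gamma,e}(x_e).
\]
These functions are Lipschitz and semiconcave, uniformly in $\gamma$. For $a\in T$ define
\[
\cF_a:=\bigl\{\phi_a-\phi_a(0):\ (\phi_v)_{v\in T}\text{ is $c_\gamma$-conjugate for some }
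\gamma\in\cP(\cX)\bigr\}.
\]
This class is uniformly Lipschitz and uniformly bounded. For two marginals, an inequality of the
following kind is proved by a different argument in \cite[Proposition 2.1]{LOW2}.

\begin{proposition}\label{prop:reduction}
For all $\bm\mu$ and $\bm\mu'$,
\[
\bigl|\cD_{K,T}(\bm\mu')-\cD_{K,T}(\bm\mu)\bigr|
\le2\sum_{a\in T}\sup_{\phi\in\cF_a}|\Pair{\mu_a'-\mu_a}{\phi}| .
\]
In particular, $\cD_{K,T}$ is weakly continuous, and it is Lipschitz in total variation.
\end{proposition}

\begin{proof}
Let $\pi$ be optimal for $\bm\mu$. The function $\Psi(\pi',\pi''):=\cQ(\pi'-\pi,\pi+\pi'')$ is affine
and weakly continuous in each variable on the compact convex set $\Pi(\bm\mu')$. By symmetry of $K$,
$\Psi(\pi',\pi')=\cQ(\pi')-\cQ(\pi)$. The minimax theorem \cite{Sion} gives
\[
\cD_{K,T}(\bm\mu')-\cD_{K,T}(\bm\mu)=\min_{\pi'}\Psi(\pi',\pi')
\le\min_{\pi'}\max_{\pi''}\Psi=\max_{\pi''}\min_{\pi'}\Psi .
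\]
For fixed $\pi''$ and $\gamma:=(\pi+\pi'')/2$,
\[
\min_{\pi'}\Psi(\pi',\pi'')=2\OT_{c_\gamma}(\bm\mu')-2\int c_\gamma\,d\pi
\le2\bigl(\OT_{c_\gamma}(\bm\mu')-\OT_{c_\gamma}(\bm\mu)\bigr).
\]
Now apply \eqref{eq:dual}, and then exchange $\bm\mu$ and $\bm\mu'$.
\end{proof}

\subsection{Entropy of the dual potential classes}

\begin{proposition}\label{prop:entropy}
Let $a\in T$ and $D:=\max_{b\in T\setminus\{a\}}\fl(a,b)$. There is $\beta<2$ such that
\[
\log\Cov(\eps,\cF_a)\lesssim\eps^{-D/2}+\eps^{-\beta}\qquad(0<\eps\le1).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Index the terms of $c_\gamma(x)-\sum_{b\in T}\phi_b(x_b)$ by the set
$\Omega:=\cE\sqcup\{[b]:b\in T\}$. The \emph{scope} of $e\in\cE$ is $e$, and the scope of $[b]$ is
$\{b\}$. For $B\subset\Omega$ let $V(B)$ be the union of the scopes of its elements, and put
\[
\partial B:=V(B)\cap V(\Omega\setminus B),
\qquad
\kappa(B):=d(\partial B)=d(V(B))+d(V(\Omega\setminus B))-d(V(\Omega)).
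\]
The weighted coverage function $B\mapsto d(V(B))$ is submodular. So $\kappa$ is symmetric and
submodular.

Fix $b\in T\setminus\{a\}$. By \eqref{eq:menger}, some $S$ with $d(S)\le D$ meets every path from $a$ to
$b$. Let $W$ be the component of $b$ in $G-S$, or $W:=\emptyset$ if $b\in S$. Then $a\notin W$. Let $B$
consist of $[b]$ and all elements whose scope meets $W$. Then $[a]\notin B$. Scopes are cliques, so
$V(B)\subset W\cup S$. No vertex of $W$ belongs to $\partial B$. Hence $\partial B\subset S$ and
$\kappa(B)\le D$.

Lemma~\ref{lem:uncross} now gives disjoint sets $B_1,\dots,B_m\subset\Omega\setminus\{[a]\}$ with
$d(\partial B_j)\le D$ whose union contains every $[b]$ with $b\ne a$. Put
$B_0:=\cE\setminus\bigcup_{j\ge1}B_j$. None of these sets depends on $\gamma$ or on the potentials.

\textbf{Step 2.} Let $(\phi_v)$ be $c_\gamma$-conjugate. For $j\ge1$, the variables indexed by
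$I_j:=V(B_j)\setminus\partial B_j$ occur only in the terms of $B_j$. Also $a\notin I_j$, because
$[a]\notin B_j$. Define two functions on $\cX_{\partial B_j}$ by
\[
M_j^+:=\min_{x_{I_j}}\Bigl\{\sum_{e\in B_j\cap\cE}c_{\gamma,e}(x_e)
-\sum_{[b]\in B_j,\ b\in I_j}\phi_b(x_b)\Bigr\},
\qquad
M_j^-:=\sum_{[b]\in B_j,\ b\in\partial B_j}\phi_b(x_b).
\]
Both are Lipschitz and semiconcave with uniform constants. For $M_j^+$ this holds because the potentials
inside the braces do not involve $x_{\partial B_j}$. Minimizing first over each $x_{I_j}$ in
\eqref{eq:conj}, we get
\begin{equation}\label{eq:message}
\phi_a(x_a)=\min_{x_{V\setminus\{a\}}}\Bigl\{\sum_{e\in B_0}c_{\gamma,e}(x_e)
+\sum_{j=1}^m(M_j^+-M_j^-)(x_{\partial B_j})\Bigr\}.
\end{equation}

\textbf{Step 3.} Subtracting $M_j^\pm(0)$ from $M_j^\pm$ changes the right side of \eqref{eq:message} by
a constant. So $\phi_a-\phi_a(0)$ is the image of the functions $c_{\gamma,e}$, $e\in B_0$, and
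$M_j^\pm-M_j^\pm(0)$ under a fixed map, which is $2$-Lipschitz in each argument for the supremum norm.
Cover the functions of the first kind by Lemma~\ref{lem:mixture} and those of the second kind by
Lemma~\ref{lem:bron}, and take the product of the covers.
\end{proof}

\begin{proposition}\label{prop:entropy-quadratic}
Let $T=V$ and $K(x,x')=\frac12(c(x)+c(x'))$, where $c$ is a polynomial of degree two. Then
$\log\Cov(\eps,\cF_a)\lesssim\eps^{-r_a^\ast/2}$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
Here $c_\gamma$ equals $c/2$ plus a constant, so it suffices to consider $c$-conjugate families. Put
$A:=\nabla^2c$ and $\kappa(W):=\rank A_{V\setminus W,W}$, which is symmetric. If
$E_v\subset\R^{d(V)}$ is the coordinate subspace of $v$, then
\[
\kappa(W)+d(W)=\dim\sum_{v\in W}(E_v+AE_v).
\]
The dimension of a span is submodular, and hence so is $\kappa$. Every $b\ne a$ lies in a set $W$ with
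$a\notin W$ and $\kappa(W)\le r_a^\ast$. By Lemma~\ref{lem:uncross}, $V\setminus\{a\}$ has a partition
$W_1,\dots,W_m$ with $\kappa(W_j)\le r_a^\ast$.

Let $P_j$ be the orthogonal projection of $\R^{d(W_j)}$ onto the row space of $A_{V\setminus W_j,W_j}$,
and let $\cY_j:=P_j\cX_{W_j}$. This convex set has dimension at most $r_a^\ast$. We have
$A_{a,W_j}=A_{a,W_j}P_j$, and $A_{W_i,W_j}=P_iA_{W_i,W_j}P_j$ for $i\ne j$. Therefore
\[
c(x)=\widetilde c(x_a,P_1x_{W_1},\dots,P_mx_{W_m})+\sum_jc_j(x_{W_j})
\]
for fixed polynomials $\widetilde c$ and $c_j$. Given a $c$-conjugate family, define on $\cY_j$ the
bounded function
\[
\psi_j(y):=\max\Bigl\{\sum_{b\in W_j}\phi_b(x_b)-c_j(x_{W_j}):\ x_{W_j}\in\cX_{W_j},\ P_jx_{W_j}=y\Bigr\}.
\]
Then \eqref{eq:conj} becomes
\[
\phi_a(x_a)=\inf_{y\in\prod_j\cY_j}\Bigl\{\widetilde c(x_a,y)-\sum_j\psi_j(y_j)\Bigr\}.
\]
Tighten $(\phi_a,\psi_1,\dots,\psi_m)$ at $1,\dots,m$ for the cost $\widetilde c$, as in
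Section~\ref{sec:mot}. The last identity persists, and the new $\psi_j$ are uniformly Lipschitz and
semiconcave. Conclude as in Step 3 above.
\end{proof}

\subsection{Completion of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:general}, Theorem~\ref{thm:ot}(b), and the upper bound in
\eqref{eq:main-plugin}]
Take $\bm\mu'=\widehat{\bm\mu}$ in Proposition~\ref{prop:reduction}, and apply Lemma~\ref{lem:dudley} to
each $\cF_a$. With Proposition~\ref{prop:entropy} this proves Theorem~\ref{thm:general}. With
Proposition~\ref{prop:entropy-quadratic} it proves Theorem~\ref{thm:ot}(b); the kernel there is
admissible for the complete graph, with $\cE=\{V\}$. By Lemma~\ref{lem:admissible}, the upper bound in
\eqref{eq:main-plugin} is a case of Theorem~\ref{thm:general}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $T=V$.

\subsection{Reduction to quadratic growth}

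\begin{definition}\label{def:growth}
Let $a\in V$ and $F\ge1$. Let $U_v\subset\cX_v$ be compact sets such that $U_a$ is an $F$-dimensional
cube, with uniform law $\lambda$. A functional $\cL$ on $\prod_v\cP(U_v)$ has \emph{quadratic growth at
$a$ in dimension $F$} if there are $\gamma_v\in\cP(U_v)$ with $\gamma_a=\lambda$, continuous functions
$h_v$, and constants $0<\kappa_-\le\kappa_+$ such that
\[
\cR(\bm\sigma):=\cL(\bm\sigma)-\cL(\bm\gamma)-\sum_v\Pair{\sigma_v-\gamma_v}{h_v}
\]
has the following properties for every $\sigma_a\in\cP(U_a)$.
\begin{itemize}[leftmargin=2em]
\item[a.] If the $\sigma_v$, $v\ne a$, are random with means $\gamma_v$, then
$\E\cR(\bm\sigma)\ge\kappa_-W_2^2(\sigma_a,\lambda)$.
\item[b.] If $\sigma_v=\gamma_v$ for all $v\ne a$, then $\cR(\bm\sigma)\le\kappa_+W_2^2(\sigma_a,\lambda)$.
\end{itemize}
\end{definition}

Since $\cR$ matches $W_2^2$ only up to constants, we need a testing bound with an arbitrary
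multiplicative gap. The next lemma is a variant of a construction of Niles-Weed and Rigollet \cite{NWR},
with a continuous reference measure. Its proof is in Appendix~\ref{app:testing}.

\begin{lemma}\label{lem:testing}
Let $\lambda$ be uniform on a cube of dimension $F\ge5$, and let $\Gamma\ge1$. For all large $n$ there
are $\eps_n\gtrsim(n\log n)^{-2/F}$ and random probability measures $\sigma^0,\sigma^1$ on the cube such
that
\[
\Prob\bigl(W_2^2(\sigma^0,\lambda)\le\eps_n\bigr)\ge0.9,
\qquad
\Prob\bigl(W_2^2(\sigma^1,\lambda)\ge\Gamma\eps_n\bigr)\ge0.9,
\]
and the total variation distance between $\E(\sigma^0)^{\otimes n}$ and $\E(\sigma^1)^{\otimes n}$ is at
most $0.1$.
\end{lemma}

\begin{proposition}\label{prop:growth-lower}
Let $\cD=\cD_{K,V}$ with $K$ admissible. Suppose that for each $a\in V$ there are $F_a\ge1$, sets $U_v$, a
number $t\in(0,1]$, and finitely supported nonnegative measures $\beta_v$ on $\cX_v\setminus U_v$ of mass
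$1-t$, such that
\[
\cL(\bm\sigma):=\cD\bigl((\beta_v+t\sigma_v)_{v\in V}\bigr)
\]
has quadratic growth at $a$ in dimension $F_a$. Then the lower bounds in \eqref{eq:main-plugin} and
\eqref{eq:main-minimax} hold for $\cD$, with $F_a$ in place of $d_a^\ast$.
\end{proposition}

\begin{proof}
Fix $a$, and write $F=F_a$ and $n=n_a$. In Steps 1 and 2 we keep $\sigma_v=\gamma_v$ for $v\ne a$, and
regard $\cL$ and $\cR$ as functions of $\sigma=\sigma_a$. Then
\begin{equation}\label{eq:two-sided}
\kappa_-W_2^2(\sigma,\lambda)\le\cR(\sigma)\le\kappa_+W_2^2(\sigma,\lambda).
\end{equation}
The whole data set can be simulated from $n$ draws from $\sigma$. So an estimator of $\cD$ with
worst-case risk $\mathfrak r$ gives a randomized estimator of $\cL(\sigma)$, based on these draws, with
risk at most $\mathfrak r$.

\textbf{Step 1.} Let $\chi=\pm1$ on the two halves of the cube, and put
$f(s):=\cL((1+s\chi)\lambda)$ for $|s|\le\frac12$. By \eqref{eq:two-sided},
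$f(\frac12)+f(-\frac12)>2f(0)$, so $f$ is not constant. By subdividing an interval on whose endpoints $f$
differs, we find $s,s'$ with $|s-s'|\le\frac12n^{-1/2}$ and $|f(s)-f(s')|\gtrsim n^{-1/2}$. The relative
entropy of the two $n$-fold product laws is at most $2n(s-s')^2\le\frac12$. By Pinsker's inequality their
total variation distance is at most $\frac12$. Le Cam's two-point bound gives
$\Mm_{\bm n}(\cD)\gtrsim n_a^{-1/2}$. As $a$ is arbitrary,
\begin{equation}\label{eq:parametric}
\Err_{\bm n}(\cD)\ge\Mm_{\bm n}(\cD)\gtrsim\sum_vn_v^{-1/2}.
\end{equation}

\textbf{Step 2.} Let $F\ge5$ and let $n$ be large. Estimating $\Pair{\sigma}{h_a}$ by a sample mean, we
obtain an estimator $\widehat\cR$ of $\cR(\sigma)$ with risk at most $\mathfrak r+Cn^{-1/2}$. Apply
Lemma~\ref{lem:testing} with $\Gamma=3\kappa_+/\kappa_-$, and decide for $\sigma^1$ when
$\widehat\cR>2\kappa_+\eps_n$. By \eqref{eq:two-sided} and Markov's inequality, the two error
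probabilities sum to at most
\[
0.2+\frac{2(\mathfrak r+Cn^{-1/2})}{\kappa_+\eps_n}.
\]
The total variation bound forces this sum to be at least $0.9$. Since $n^{-1/2}=o(\eps_n)$, we get
$\mathfrak r\gtrsim(n\log(en))^{-2/F}$. If $F\le4$ or $n$ is bounded, the same inequality follows from
\eqref{eq:parametric}. This proves the minimax bound.

\textbf{Step 3.} Now sample from $\mu_v:=\beta_v+t\gamma_v$ for every $v$. Let $\sigma_v$ be the empirical
measure of those observations from $\mu_v$ that fall in $U_v$. If there are none, let it be the Dirac
mass at an independent draw from $\gamma_v$. The $\sigma_v$ are independent, $\E\sigma_v=\gamma_v$, and
$\sigma_a$ has at most $n$ atoms. Balls of radius $\delta n^{-1/F}$ around these atoms cover at most half
of the cube when $\delta$ is a small constant. Hence $W_2^2(\sigma_a,\lambda)\gtrsim n^{-2/F}$.
Conditioning on $\sigma_a$ and using property (a),
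\[
\E\cL(\bm\sigma)-\cD(\bm\mu)=\E\cR(\bm\sigma)\gtrsim n^{-2/F}.
\]
The measures $\widehat\mu_v$ and $\beta_v+t\sigma_v$ differ only in a fixed number of mixture weights, so
their expected total variation distance is $O(n_v^{-1/2})$. Proposition~\ref{prop:reduction} gives
$\E|\cD(\widehat{\bm\mu})-\cL(\bm\sigma)|\lesssim\sum_vn_v^{-1/2}$. Therefore
\[
n_a^{-2/F_a}\lesssim\Err_{\bm n}(\cD)+\sum_vn_v^{-1/2}\lesssim\Err_{\bm n}(\cD),
\]
by \eqref{eq:parametric}. Together with \eqref{eq:parametric}, this is the plug-in bound.
\end{proof}

\subsection{A local construction}

From here on $\cQ$ and $c_\gamma$ refer to the GW kernel $\kk(x-x')$. This kernel need not be twice
differentiable when $q<2$, but integration against a measure with bounded marginal densities restores
second-order bounds.

Let $Z_v\subset\R^{d_v}$ be linear subspaces, let $Z:=\prod_vZ_v$, and let $U\subset Z$ be a product of
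closed balls centered at $0$ of some radius in $(0,1]$. Let $\cK_M$ be the set of $\gamma\in\cP(U)$ whose
$v$-th marginal has a density on $Z_v$ bounded by $M$ whenever $Z_v\ne\{0\}$. This set is convex and
weakly compact.

\begin{lemma}\label{lem:taylor}
Let $p\ge2$ and $q\ge1$. There is a constant $C_M$ such that, for every $\gamma\in\cK_M$:
\begin{itemize}[leftmargin=2em]
\item[a.] the restriction of $c_\gamma$ to $Z$ is differentiable, and its gradient is $C_M$-Lipschitz on $U$;
\item[b.] $|\cQ(\pi-\gamma)|\le C_MW_2^2(\pi,\gamma)$ for all $\pi\in\cP(U)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:kernel}.

\begin{proposition}\label{prop:local}
Let $c_0$ be $C^2$ near an interior point $z_\ast$ of $\cX$, and suppose that
$\rk_{\nabla^2c_0(z_\ast)}(a,b)\ge F\ge1$. Given $\varrho_0>0$, there are $\eta_0>0$ and compact sets
$U_v\subset\cX_v$ within distance $\varrho_0$ of $z_{\ast,v}$ such that, for each $\eta\in[0,\eta_0]$,
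\[
\cL_\eta(\bm\sigma):=\min_{\pi\in\Pi(\bm\sigma)}J_\eta(\pi),
\qquad
J_\eta(\pi):=\int c_0\,d\pi+\frac\eta2\cQ(\pi),
\]
has quadratic growth at $a$ in dimension $F$.
\end{proposition}

\begin{proof}
Since $\cQ$ is translation invariant, we may move $z_\ast$ to $0$. Write points as $(x,y)$, with $x=x_a$
and $y=x_{V\setminus\{a\}}$.

\textbf{Step 1: a normal form.} Let $H$ and $L$ be given by Lemma~\ref{lem:relay} for
$A=\nabla^2c_0(0)$. The Hessian of $\frac12\langle y-Lx,H(y-Lx)\rangle$ has the same off-diagonal blocks
as $A$. Hence, up to a separable polynomial,
\[
c_0(x,y)=\tfrac12\langle y-Lx,H(y-Lx)\rangle+R(x,y),
\]
where $R$ is $C^2$ and its derivatives of order at most two vanish at $0$.

Choose an $F$-dimensional subspace $Z_a\subset\R^{d_a}$ on which $L_b$ is injective, and put
$Z_v:=L_vZ_a$ for $v\ne a$. We restrict all functions to $Z=\prod_vZ_v$. Accordingly, we restrict $L$ to
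$Z_a$ and replace $H$ by its compression to $Z':=\prod_{v\ne a}Z_v$, which still satisfies $H\succeq I$.

\textbf{Step 2: the constants.} For $v\ne a$, let $P_v$ be the orthogonal projection of $Z_a$ onto
$\ker L_v$. Then $x\mapsto(L_vx,P_vx)$ is an isomorphism from $Z_a$ onto $Z_v\times\ker L_v$. So there are
$\delta\in(0,\frac12]$ and $\kappa_0>0$ with the following property. If a map $g$ from a subset of $Z_a$ to
$Z'$ satisfies
\begin{equation}\label{eq:near-linear}
\Lip(g-L)\le2\delta(1+\|L\|),
\end{equation}
then, for every $v\ne a$,
\begin{equation}\label{eq:bilip}
\bigl\|(g_v(x),P_vx)-(g_v(x'),P_vx')\bigr\|\ge\kappa_0\|x-x'\|.
\end{equation}
Note that $P_b=0$.

Let $U\subset Z$ be the product of the closed balls of radius $\varrho\le\varrho_0\wedge1$ around $0$. Take
$\varrho$ so small that $U$ lies in the translated domain and $\|\nabla^2R\|\le\delta/2$ on $U$. For
$v\ne a$ let $U_v$ be the $v$-th factor of $U$, and put $U':=\prod_{v\ne a}U_v$. Let $U_a\subset Z_a$ be a
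cube centered at $0$ on which $2(1+\|L\|)\|x\|<\varrho$, and let $\lambda$ be its uniform law.

If $g$ is defined on $U_a$ and satisfies \eqref{eq:bilip}, then for each Borel set $B\subset Z_v$,
\[
\Leb\bigl(g_v^{-1}(B)\bigr)\le\kappa_0^{-F}\Leb(B\times P_vU_a).
\]
Hence there is a single $M$ such that $(\mathrm{id},g)_\#\lambda\in\cK_M$ for every $g:U_a\to U'$ that
satisfies \eqref{eq:near-linear}. Taking $g=L$ shows that $\cK_M$ is not empty. We require
$\eta_0C_M\le\delta/2$.

\textbf{Step 3: a fixed point.} For $\gamma\in\cK_M$ put
\[
R_\gamma:=R+\eta\bigl(c_\gamma-c_\gamma(0)-\langle\nabla c_\gamma(0),\cdot\,\rangle\bigr),
\qquad
f_\gamma(x,y):=\tfrac12\langle y-Lx,H(y-Lx)\rangle+R_\gamma(x,y).
\]
Then $c_0+\eta c_\gamma-f_\gamma$ is a separable polynomial. By Lemma~\ref{lem:taylor}(a),
$\nabla R_\gamma$ is $\delta$-Lipschitz on $U$, and it vanishes at $0$. So $f_\gamma(x,\cdot)$ is
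$\frac12$-strongly convex on $U'$. For $x\in U_a$, let $g_\gamma(x)$ be its minimizer. Since $Lx\in U'$,
strong convexity gives
\[
\|g_\gamma(x)-Lx\|\le2\|\nabla_yf_\gamma(x,Lx)\|\le2\delta(1+\|L\|)\|x\|.
\]
Thus $\|g_\gamma(x)\|<\varrho$, the minimizer is interior, and
\[
g_\gamma(x)-Lx=-H^{-1}\nabla_yR_\gamma(x,g_\gamma(x)).
\]
With $e:=g_\gamma-L$, this yields
\[
\|e(x)-e(x')\|\le\delta\bigl((1+\|L\|)\|x-x'\|+\|e(x)-e(x')\|\bigr),
\]
so $g_\gamma$ satisfies \eqref{eq:near-linear}. Therefore $\gamma\mapsto(\mathrm{id},g_\gamma)_\#\lambda$
maps $\cK_M$ into itself.

This map is weakly continuous. Indeed, if $\gamma^j\to\gamma$ in $\cK_M$, then $c_{\gamma^j}\to c_\gamma$
uniformly on $U$. The gradients at $0$ also converge, by the uniform bound in
Lemma~\ref{lem:taylor}(a). So $f_{\gamma^j}\to f_\gamma$ uniformly, and strong convexity gives
$g_{\gamma^j}\to g_\gamma$ uniformly. By the Schauder--Tychonoff theorem there is a fixed point $\gamma$.
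Write $g:=g_\gamma$, and let $\bm\gamma=(\gamma_v)$ be the marginals of $\gamma=(\mathrm{id},g)_\#\lambda$.

\textbf{Step 4: growth.} On $U_a\times U'$ put $\mathsf s(x,y):=f_\gamma(x,y)-f_\gamma(x,g(x))$. Then
\begin{equation}\label{eq:slack}
\tfrac14\|y-g(x)\|^2\le\mathsf s(x,y)\le\|H\|\,\|y-g(x)\|^2 .
\end{equation}
Moreover, $c_0+\eta c_\gamma=\mathsf s+\sum_vh_v(x_v)$ for continuous functions $h_v$. For
$\pi\in\Pi(\bm\sigma)$, expanding $\cQ$ around $\gamma$ gives
\begin{equation}\label{eq:expand}
J_\eta(\pi)-J_\eta(\gamma)-\sum_v\Pair{\sigma_v-\gamma_v}{h_v}
=\int\mathsf s\,d\pi+\frac\eta2\cQ(\pi-\gamma).
\end{equation}
Put $\Delta(\pi):=\int\|y-g(x)\|^2\,d\pi$. The triangle inequality through $(\mathrm{id},g)_\#\sigma_a$
gives
\[
W_2(\pi,\gamma)\le\Delta(\pi)^{1/2}+(1+\Lip g)\,W_2(\sigma_a,\lambda).
\]
By Lemma~\ref{lem:taylor}(b), there is a constant $C_1$, independent of $\eta$, such that
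\begin{equation}\label{eq:remainder}
\tfrac12|\cQ(\pi-\gamma)|\le C_1\bigl(\Delta(\pi)+W_2^2(\sigma_a,\lambda)\bigr).
\end{equation}
Decrease $\eta_0$ so that $C_1\eta_0\le\min\{1/8,\kappa_0^2/16\}$. Since
$\Delta(\pi)\ge W_2^2((g_b)_\#\sigma_a,\sigma_b)$, the right side of \eqref{eq:expand} is at least
\begin{equation}\label{eq:lower-expand}
\frac18W_2^2\bigl((g_b)_\#\sigma_a,\sigma_b\bigr)-\frac{\kappa_0^2}{16}W_2^2(\sigma_a,\lambda).
\end{equation}
For $\bm\sigma=\bm\gamma$ this is zero, so $\cL_\eta(\bm\gamma)=J_\eta(\gamma)$. Hence $\cR(\bm\sigma)$ is
the minimum of \eqref{eq:expand} over $\pi\in\Pi(\bm\sigma)$.

Suppose that $\sigma_b$ is random with mean $\gamma_b=(g_b)_\#\lambda$. Convexity of $W_2^2$ and
\eqref{eq:bilip} for $v=b$ give
\[
\E W_2^2\bigl((g_b)_\#\sigma_a,\sigma_b\bigr)\ge W_2^2\bigl((g_b)_\#\sigma_a,(g_b)_\#\lambda\bigr)
\ge\kappa_0^2W_2^2(\sigma_a,\lambda).
\]
With \eqref{eq:lower-expand}, this proves property (a) for $\kappa_-=\kappa_0^2/16$. For property (b), let
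$(X,X')$ be an optimal coupling of $\sigma_a$ and $\lambda$, and let $\pi$ be the law of $(X,g(X'))$. Then
$\Delta(\pi)\le(\Lip g)^2W_2^2(\sigma_a,\lambda)$, and \eqref{eq:slack}--\eqref{eq:remainder} give the
upper bound.
\end{proof}

\subsection{Anchors}

It remains to realize $\cL_\eta$ inside $\cD_G$, with a cost $c_0$ whose Hessian has the largest possible
cut ranks.

\begin{proposition}\label{prop:anchors}
Under the assumptions of Theorem~\ref{thm:main}, $\cD_G$ satisfies the hypothesis of
Proposition~\ref{prop:growth-lower} with $F_a=d_a^\ast$.
\end{proposition}

\begin{proof}
Fix $a$, and choose $b$ with $\fl(a,b)=d_a^\ast$. This number is at least $1$ because $G$ is connected.

\textbf{Step 1: positions.} Let $\mathcal O$ be the open set of $s\in\R^{d(V)}$ whose radii $\|s_v\|$ are
nonzero and pairwise distinct. The function $\kk$ is smooth on $\mathcal O$. Let $A(s)\in\cA_G$ be its
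Hessian with the diagonal blocks set to zero. For $uv\in E$,
\[
A(s)_{u,v}=-w_{uv}\,p(p-1)q^2\,\bigl|\|s_u\|^q-\|s_v\|^q\bigr|^{p-2}\|s_u\|^{q-2}\|s_v\|^{q-2}\,s_us_v^\top .
\]
Fix distinct radii $R_v\in(0,1)$. On the product of spheres $\{\|s_v\|=R_v\text{ for all }v\}$, this
block is a nonzero constant times $s_us_v^\top$. For a given edge $uv$, average
$\epsilon_u\epsilon_vA((\epsilon_is_i)_{i\in V})$ over all signs $\epsilon\in\{\pm1\}^V$. The average
keeps the blocks $(u,v)$ and $(v,u)$ of $A(s)$ and removes all others. So the matrices $A(s)$, with $s$ in
the product of spheres, span $\cA_G$.

Choose finitely many such points $z_1,\dots,z_m$ for which the $A(-z_j)$ span $\cA_G$. Spanning is an open
condition. Multiply the $z_j$ by distinct factors close to $1$, and then choose $z_\ast\in\mathcal O$ close
to $0$. With $z_0:=0$, we can arrange that
\begin{equation}\label{eq:ordered}
0=\|z_{0,v}\|<\|z_{\ast,v}\|<\|z_{1,v}\|<\dots<\|z_{m,v}\|<1\qquad(v\in V),
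\end{equation}
that every $z_\ast-z_j$ lies in $\mathcal O$, and that $A(z_\ast-z_1),\dots,A(z_\ast-z_m)$ span $\cA_G$.

\textbf{Step 2: the atom at the origin separates labels.} Call $0,\ast,1,\dots,m$ the \emph{labels}. Fix
an edge $uv$ and put $\ell(r):=|r|^p$. By \eqref{eq:ordered}, some increasing homeomorphism $\omega$ of
$\R$ sends $\|z_{i,u}\|^q$ to $\|z_{i,v}\|^q$ for every label $i$. Let $\psi$ be a primitive of
$r\mapsto\ell'(r-\omega(r))$. Since $\ell'$ is strictly increasing, the derivative of
\[
r\longmapsto\ell\bigl(r-\|z_{j,v}\|^q\bigr)-\psi(r)
\]
has the sign of $\omega(r)-\|z_{j,v}\|^q$. This function therefore has its unique minimum at
$r=\|z_{j,u}\|^q$. Thus, after subtracting a function of $i$ and a function of $j$, the quantity
$\ell(\|z_{i,u}\|^q-\|z_{j,v}\|^q)$ is zero for $i=j$ and positive for $i\ne j$.

Sum over the edges with weights $w_{uv}$. As $G$ is connected, we get functions $\psi_v$ of the labels and
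a number $\nu>0$ such that
\[
\kk\bigl((z_{i_v,v})_{v\in V}\bigr)-\sum_v\psi_v(i_v)
\]
is zero when all $i_v$ agree, and at least $4\nu$ otherwise.

Give the label $\ast$ to every point within distance $\varrho_0$ of $z_{\ast,v}$. Call a tuple $x$ of
labeled points \emph{pure} if all its labels agree, and \emph{mixed} otherwise. If $\varrho_0$ is small,
labels are unambiguous, and the function $\kk_0(x):=\kk(x)-\sum_v\psi_v(\text{label of }x_v)$ satisfies
\begin{equation}\label{eq:gap}
\kk_0\le\nu\ \text{ on pure tuples},\qquad \kk_0\ge3\nu\ \text{ on mixed tuples}.
\end{equation}

\textbf{Step 3: optimal couplings may be taken pure.} Let $\bar\kk$ be the maximum of $\kk(x-x')$ on
$\cX\times\cX$, and fix $\eps_0>0$ with $|V|\eps_0\le\min\{1/2,\nu/\bar\kk\}$. Let $\theta_j,\eta>0$ satisfy
$\sum_j\theta_j+\eta\le\eps_0$. Put
\[
\alpha:=\delta_{0}+\sum_{j=1}^m\theta_j\delta_{z_j},
\]
and let $\alpha_v$ be its marginals. Let each $\sigma_v$ be a probability measure on the points with label
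$\ast$, and let $\pi$ be a nonnegative measure with marginals $\alpha_v+\eta\sigma_v$.

Let $\pi_{\rm mix}$ be the restriction of $\pi$ to mixed tuples, and let $\mathfrak m$ be its mass. The mass
that the $v$-th marginal of $\pi_{\rm mix}$ gives to a label does not depend on $v$, since this is true of
$\pi$ and of its pure part. Coupling independently within each label, we obtain a measure $\pi_{\rm new}$ on
pure tuples with the same marginals as $\pi_{\rm mix}$. Put $\pi':=\pi-\pi_{\rm mix}+\pi_{\rm new}$. By
\eqref{eq:gap},
\[
\cQ(\pi_{\rm mix}-\pi_{\rm new},\delta_0)=\int\kk_0\,d(\pi_{\rm mix}-\pi_{\rm new})\ge2\nu\mathfrak m .
\]
Each of $\pi$ and $\pi'$ gives mass at most $|V|\eps_0$ to $\cX\setminus\{0\}$, and hence mass at least
$\frac12$ to $0$. Since $\kk\ge0$,
\[
\cQ(\pi)-\cQ(\pi')=\cQ(\pi_{\rm mix}-\pi_{\rm new},\pi+\pi')
\ge2\nu\mathfrak m-2|V|\eps_0\,\bar\kk\,\mathfrak m\ge0 .
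\]
So it suffices to minimize $\cQ$ over measures on pure tuples. These are the measures $\alpha+\eta\pi_1$
with $\pi_1\in\Pi(\bm\sigma)$. Put $\Theta:=1+\sum_j\theta_j+\eta$ and
$c_0(x):=\int\kk(x-x')\,d\alpha(x')$. We have shown that
\begin{equation}\label{eq:exact}
\cD_G\Bigl(\bigl(\Theta^{-1}(\alpha_v+\eta\sigma_v)\bigr)_{v\in V}\Bigr)
=\Theta^{-2}\bigl(\cQ(\alpha)+2\eta\,\cL_\eta(\bm\sigma)\bigr).
\end{equation}

\textbf{Step 4: masses.} The cost $c_0$ is smooth near $z_\ast$. The off-diagonal part of its Hessian there
is
\[
A(z_\ast)+\sum_{j=1}^m\theta_jA(z_\ast-z_j).
\]
As $\theta$ ranges over the positive vectors with $\sum_j\theta_j<\eps_0/2$, this matrix ranges over a
nonempty open subset of $\cA_G$. By Lemma~\ref{lem:generic}, we can fix $\theta$ so that
$\rk_{\nabla^2c_0(z_\ast)}(a,b)=d_a^\ast$. Apply Proposition~\ref{prop:local} with the $\varrho_0$ of Step 2,
and take $\eta:=\eta_0\wedge(\eps_0/2)$. Quadratic growth is preserved when a functional is multiplied by a
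positive number and a constant is added. So \eqref{eq:exact} proves the claim, with $t=\eta/\Theta$ and
$\beta_v=\alpha_v/\Theta$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:ot}]
The upper bounds were proved in Section~\ref{sec:upper}. Propositions~\ref{prop:growth-lower} and
\ref{prop:anchors} give the lower bounds in Theorem~\ref{thm:main}. For Theorem~\ref{thm:ot}(a), choose for
each $a$ a vertex $b$ and a point $z_\ast$ that attain $r_a^\ast$. Apply Proposition~\ref{prop:local} with
$c_0=c$ and $\eta=0$, so that the GW kernel plays no role. Then apply Proposition~\ref{prop:growth-lower}
with $t=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bary}]
For (a) we recall the identification with a multi-marginal problem from \cite{BBS}. For real numbers $r$
and $r_v$,
\[
\sum_v\tau_v(r_v-r)^2\ge\sum_{\{u,v\}}\tau_u\tau_v(r_u-r_v)^2,
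\]
with equality when $r=\sum_v\tau_vr_v$. Gluing couplings along $\mathbb Y$ shows that the barycenter value
is at least $\cD_G(\bm\mu)$, where $G$ is complete and $w_{uv}=\tau_u\tau_v$. Equality is attained by the
space $\cX$ with the metric $\sum_v\tau_v\|x_v-x_v'\|$ and an optimal $\pi$. On a complete graph
$\fl(a,b)=d_a\wedge d_b$, so Theorem~\ref{thm:main} applies with $d^\ast=d_{(2)}$.

For (b), gluing identifies the functional with $\cD_{K,T}$ for the GW kernel of a star, where $T$ is the set
of leaves and the center has dimension $d_0$. The flow between leaves $a$ and $b$ is
$d_a\wedge d_0\wedge d_b$. Apply Theorem~\ref{thm:general}.
\end{proof}

\appendix

\section{A covering lemma for the cost family}\label{app:covering}

We combine Maurey's sampling argument with a coarse net, as in the usual entropy bounds for convex hulls;
see \cite[Section 2.6.3]{vdVW}. Bounds of this type are used for two-marginal GW in \cite{LOW1,LOW2}.

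\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $\eps\le\frac12$ and $h:=\eps^{2/(N+2)}$. Let $P$ be a measurable nearest-point map onto an $h$-net of
$\cY$ with $O(h^{-N})$ points. Write
\[
\int K(\cdot,y)\,d\gamma(y)=\int K(\cdot,Py)\,d\gamma(y)+\int f_y\,d\gamma(y),
\qquad f_y:=K(\cdot,y)-K(\cdot,Py).
\]
The first term lies in the convex hull of $O(h^{-N})$ uniformly bounded functions. This hull has
$\eps$-entropy $O(h^{-N}\log(1/\eps))$.

The functions $f_y$ are uniformly Lipschitz, and $\|f_y\|_\infty\lesssim h$. Draw
$m:=\lceil Ch^2\eps^{-2}\log(1/\eps)\rceil$ independent points $y_i$ from $\gamma$, with $C$ large. By
Hoeffding's inequality and a union bound over an $\eps$-net of $\cY$, with positive probability
\[
\Bigl\|\frac1m\sum_if_{y_i}-\int f_y\,d\gamma(y)\Bigr\|_\infty\lesssim\eps .
\]
Each $f_y$ is within $O(\eps)$ of a fixed set of $O(\eps^{-N}h^{-N})$ functions. So the second terms have
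entropy $O(m\log(1/\eps))$ at scale $O(\eps)$. The total is $O(\eps^{-2N/(N+2)}\log^2(1/\eps))$, and any
$\beta\in(2N/(N+2),2)$ works.
\end{proof}

\section{Regularity of the Gromov--Wasserstein kernel}\label{app:kernel}

All points and increments in this appendix range over fixed bounded sets. On such sets $\|\cdot\|^q$ is
convex and Lipschitz, and $\ell(r):=|r|^p$ is $C^2$.

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Symmetry and the Lipschitz property are clear. It remains to show that
$f(s,t):=\ell(\|s\|^q-\|t\|^q)$ is semiconcave on bounded convex sets. Let $\Delta^2$ denote the central
second difference with increment $\delta$ in $(s,t)$. Taylor's formula for $\ell$ gives
\[
\Delta^2f\le\ell'(\|s\|^q-\|t\|^q)\bigl(\Delta^2\|s\|^q-\Delta^2\|t\|^q\bigr)+C\|\delta\|^2 .
\]
By symmetry assume $\|s\|\ge\|t\|$. The factor $\ell'$ then lies in $[0,p\|s\|^{q(p-1)}]$, and both second
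differences are nonnegative. So the first term on the right is at most
\[
p\|s\|^{q(p-1)}\Delta^2\|s\|^q\le\Delta^2\|s\|^{pq}\le C\|\delta\|^2 .
\]
Here we used the convexity of $r\mapsto r^p$ on $[0,\infty)$, and then $pq\ge2$. A continuous function with
$\Delta^2f\le C\|\delta\|^2$ is semiconcave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
We work in $Z$. Sums over $v$ below run over the vertices with $Z_v\ne\{0\}$. For $s_v\ne0$ put
\[
r(s_v,\delta_v):=\|s_v+\delta_v\|^q-\|s_v\|^q-q\|s_v\|^{q-2}\langle s_v,\delta_v\rangle .
\]
This is nonnegative and convex in $\delta_v$. The function $\kk$ is a $C^2$ function of the numbers
$\|s_v\|^q$. So, if $s_v\ne0$ for all these $v$, then $\kk$ is differentiable at $s$ along $Z$, and
\begin{equation}\label{eq:rem}
\mathrm{Rem}(s,\delta):=\kk(s+\delta)-\kk(s)-\langle\nabla\kk(s),\delta\rangle
\quad\text{satisfies}\quad
|\mathrm{Rem}(s,\delta)|\lesssim\|\delta\|^2+\sum_vr(s_v,\delta_v).
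\end{equation}
Let $\chi\ge0$ be smooth and compactly supported on $Z_v$, and equal to $1$ on a large ball. Adding
$r(s,-\delta_v)\ge0$ to the integrand and changing variables gives
\[
\int_{Z_v}\chi(s)\,r(s,\delta_v)\,ds
\le\int_{Z_v}\|s\|^q\bigl(\chi(s+\delta_v)+\chi(s-\delta_v)-2\chi(s)\bigr)\,ds\lesssim\|\delta_v\|^2 .
\]
Consequently, for fixed $z$ and $\delta$ and either choice of sign,
\begin{equation}\label{eq:averaged}
\int r\bigl(\pm(z_v-z_v'),\delta_v\bigr)\,d\gamma(z')\lesssim M\|\delta_v\|^2 .
\end{equation}

\textbf{(a):} Put $\mathsf g(z):=\int\nabla\kk(z-z')\,d\gamma(z')$. The integrand is bounded and defined
$\gamma$-almost everywhere. By \eqref{eq:rem} and \eqref{eq:averaged},
\[
|c_\gamma(z+\delta)-c_\gamma(z)-\langle\mathsf g(z),\delta\rangle|\lesssim(1+M)\|\delta\|^2 ,
\]
so $\nabla c_\gamma=\mathsf g$. Let $z,\bar z\in U$ and $\|\delta\|=\|z-\bar z\|$. Expand
$c_\gamma(z+\delta)$ around $z$ and around $\bar z$, and expand $c_\gamma(z)$ around $\bar z$. Subtraction
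gives $|\langle\mathsf g(z)-\mathsf g(\bar z),\delta\rangle|\lesssim(1+M)\|\delta\|^2$, which is the
Lipschitz bound.

\textbf{(b):} Let $(Y,Y+\xi)$ be an optimal coupling of $\gamma$ and $\pi$. Let $(Y',\xi')$ be an
independent copy of $(Y,\xi)$, and put $S:=Y-Y'$. Then
\[
\begin{aligned}
\cQ(\pi-\gamma)&=\E\bigl[\kk(S+\xi-\xi')-\kk(S+\xi)-\kk(S-\xi')+\kk(S)\bigr]\\
&=\E\bigl[\mathrm{Rem}(S,\xi-\xi')-\mathrm{Rem}(S,\xi)-\mathrm{Rem}(S,-\xi')\bigr].
\end{aligned}
\]
Apply \eqref{eq:rem}, and use $2r(S_v,\xi_v-\xi_v')\le r(S_v,2\xi_v)+r(S_v,-2\xi_v')$. Each term $r$ now
involves only one of $\xi$ and $\xi'$. Integrate first over $Y'$ in the former case, and over $Y$ in the
latter. By \eqref{eq:averaged}, $|\cQ(\pi-\gamma)|\lesssim(1+M)\E\|\xi\|^2$.
\end{proof}

\section{Moment matching}\label{app:testing}

The method of Poisson mixtures with matching moments follows Wu and Yang \cite{WY}. Its use for Wasserstein
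distances is due to \cite{NWR}.

\begin{proof}[Proof of Lemma~\ref{lem:testing}]
By scaling, take the cube to be $[0,1]^F$. Let $M\ge10$ be a large constant, to be fixed in Step 2, and put
$N:=\lceil2\log_2n\rceil$. Implicit constants in Step 1 are absolute.

\textbf{Step 1: two laws with matching moments.} The polynomial
\[
\omega(u):=u(u-1)(u-2)\Bigl(1-\frac{2u}M\Bigr)\prod_{i=1}^N\Bigl(1-\frac u{Mi^2}\Bigr)
\]
has $N+4$ simple roots. By the formula for divided differences, the signed measure
$\sum_{\omega(u)=0}\delta_u/\omega'(u)$ annihilates all polynomials of degree at most $N+2$. Its weights at
$0$, $1$, and $2$ are $\frac12$, $-1$, and $\frac12$, up to factors $1+O(1/M)$. For the other roots we have
$|\omega'(M/2)|\gtrsim M^2$ and $|\omega'(Mi^2)|\gtrsim M^2i^6$. The last bound uses
\[
\prod_{j\le N,\ j\ne i}\Bigl|1-\frac{i^2}{j^2}\Bigr|=\frac{(N-i)!\,(N+i)!}{2\,(N!)^2}\ge\frac12 .
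\]
The negative and positive parts of the signed measure thus have a common mass $1+O(1/M)$. Let $\xi^0$ and
$\xi^1$ be random variables whose laws are these two parts, normalized. Then
\[
\E|\xi^0-1|^{7/4}\lesssim M^{-1/4}\sum_{i\ge1}i^{-5/2}\lesssim M^{-1/4}.
\]
In particular, the common mean of $\xi^0$ and $\xi^1$ is $1+O(M^{-1/7})$. Divide both variables by it. For
large $M$ they now take values in $[0,2MN^2]$, have mean one, share their first $N$ moments, and satisfy
\[
\|\xi^0-1\|_{L^{7/4}}\lesssim M^{-1/7},\qquad\Prob(\xi^1=0)\ge\tfrac13 .
\]

\textbf{Step 2: the random measures.} Let $l$ be the least integer with $m:=2^{lF}\ge50MnN$. Divide the cube
into $m$ cells of side $h:=2^{-l}$. For $i=0,1$, let $\widetilde\sigma^i$ have a density that is constant on
each cell, with values given by independent copies of $\xi^i$. Its total mass $Z^i$ has mean one and variance
at most $2MN^2/m$, which tends to zero. Put $\sigma^i:=\widetilde\sigma^i/Z^i$, or $\sigma^i:=\lambda$ if
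$Z^i=0$.

With probability tending to one, at least a quarter of the cells carry no $\sigma^1$-mass. In such a cell,
the $\lambda$-mass of the concentric cube of side $h/2$ has to travel at least $h/4$. Hence
\begin{equation}\label{eq:far}
W_2^2(\sigma^1,\lambda)\ge2^{-F-6}h^2
\end{equation}
with probability tending to one.

For $\sigma^0$ we use the standard dyadic bound \cite[Proposition 1]{WB}: every probability measure $\sigma$
on the cube satisfies
\[
W_2^2(\sigma,\lambda)\le C_F\sum_{j\ge1}4^{-j}\sum_{Q}|\sigma(Q)-\lambda(Q)|,
\]
where $Q$ runs over the dyadic cubes of side $2^{-j}$. For $\sigma=\sigma^0$, the inner sum is at most
$2\sum_Q|\widetilde\sigma^0(Q)-\lambda(Q)|$. For independent centered variables, the von Bahr--Esseen
inequality \cite{vBE} gives $\E|\sum_iX_i|^{7/4}\le2\sum_i\E|X_i|^{7/4}$. If $j\le l$, each $Q$ contains
$2^{(l-j)F}$ cells, and so
\[
\E\sum_Q|\widetilde\sigma^0(Q)-\lambda(Q)|\le2\cdot2^{-3(l-j)F/7}\,\|\xi^0-1\|_{L^{7/4}} .
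\]
If $j>l$, the left side equals $\E|\xi^0-1|$. Since $3F/7>2$, summing over $j$ gives
$\E W_2^2(\sigma^0,\lambda)\le C_F'M^{-1/7}h^2$.

Put $\eps_n:=2^{-F-6}h^2/\Gamma$, and fix $M=M(F,\Gamma)$ so large that this expectation is at most
$\eps_n/10$. Markov's inequality and \eqref{eq:far} give the two probability bounds. Also
$\eps_n\asymp m^{-2/F}\asymp(n\log n)^{-2/F}$.

\textbf{Step 3: the mixtures are close.} Given $\widetilde\sigma^i$, let $X_1,X_2,\dots$ be i.i.d.\ with law
$\sigma^i$, and let $n'$ be an independent Poisson variable with mean $2nZ^i$. Then $\Prob(n'<n)\to0$.
Unconditionally, the cell counts of $X_1,\dots,X_{n'}$ are i.i.d.\ Poisson mixtures with random mean
$\vartheta^i:=2n\xi^i/m\le2N/25$. Expanding the exponential and using the matching moments,
\[
\sum_{j\ge0}\Bigl|\E\frac{e^{-\vartheta^0}(\vartheta^0)^j}{j!}-\E\frac{e^{-\vartheta^1}(\vartheta^1)^j}{j!}\Bigr|
\le\sum_{r>N}\frac{2^r}{r!}\Bigl(\frac{2N}{25}\Bigr)^r
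\le\sum_{r>N}\Bigl(\frac{4e}{25}\Bigr)^r\le2^{-N}.
\]
So the two laws of the vector of counts are within $m2^{-N}$ in total variation, and $m2^{-N}\to0$. Given the
counts, the law of $(X_1,\dots,X_{n'})$ is the same for $i=0$ and $i=1$. On the event $n'\ge n$, this
sequence determines $(X_1,\dots,X_n)$. Hence the total variation distance between
$\E(\sigma^0)^{\otimes n}$ and $\E(\sigma^1)^{\otimes n}$ tends to zero.
\end{proof}

\end{document}
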